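# Soft-Thresholding Halves the Depth Exponent: Lower and Upper Bounds for Model-based Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based generalization bounds for a depth-$L$ network with weight norms $B$ grow as $B^L$. Shultzman, Azar, Rodrigues and Eldar argued that soft-thresholding removes part of this growth, by an amount that their analysis leaves implicit. We determine how much can be removed. Let $P_L$ be the product of the norm bounds, $a_L$ the largest value that the network can output, and $m$ the number of samples. For inputs with bounded entries in high dimension, the worst-case generalization error is $\sqrt{a_LP_L/m}$, up to logarithms and a factor $e^{O(L^{2/3})}$. In particular, when the threshold exactly offsets the gain of each layer, the error grows as $B^{L/2}$. No learning algorithm avoids this growth. For inputs with bounded $L_1$ norm and a constant bias, the error is $a_L/\sqrt m$ up to a factor $\sqrt{\log m}$, uniformly in depth and dimension. This gives a necessary and sufficient design rule for depth-independent generalization.

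## 1 Introduction

Unfolding the iterative shrinkage and thresholding algorithm (ISTA) produces a network that alternates learned linear maps with soft-thresholding (Gregor & LeCun, 2010). Standard capacity bounds use only that this activation is 1-Lipschitz. They cannot distinguish it from a ReLU, although it subtracts $\lambda$ from every signal that passes through it.

Shultzman et al. (2023) proposed to track this subtraction. Their bound on the generalization error (GE) is
$$
2\left(\frac{B_0B^L}{\sqrt m}-\frac{\lambda\,\mathbb E T}{m}\cdot\frac{B^L-1}{B-1}\right),\tag{1}
$$
where $B_0$ bounds the input and $T\in[0,m]$ is defined through the maximizers of a Rademacher process. From it they obtain the rule $B\le 1+\lambda\mathbb ET/(\sqrt mB_0)$ for a GE that does not increase with depth. The conclusion is reported in the recent survey of Shlezinger et al. (2025).

Since $T$ is implicit, (1) is compatible with anything from no improvement to complete cancellation of $B^L$. We ask how large the improvement can be.

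### 1.1 Our Contributions

- We construct sparse recovery problems on which the GE is at least of order $\sqrt{a_LP_L/m}$. The thresholds that shrink the range of the network also let it compute long conjunctions (Theorem 1).
- We prove a matching upper bound, up to logarithms and a factor subexponential in depth (Theorem 2). This is our main result. It allows weights of both signs and a bias that depends on the observation.
- For $L_1$-bounded inputs and a constant bias, we show that the whole subtraction is gained (Theorem 3). With zero bias, the worst-case GE is given by (1) with $T=\sqrt m$, up to a factor $O(\sqrt{\log m})$.
- We show that the rate $B^{L/2}/\sqrt m$ also bounds the estimation error (EE) of every learning algorithm from below, even for a well-specified squared loss (Theorem 4).

### 1.2 Related Work

Bounds with at most logarithmic dependence on width scale with the product of the layer norms or with the path norm (Neyshabur et al., 2015; Golowich et al., 2018; Barron & Klusowski, 2019). Nakhleh & Nowak (2026) extend them to nonhomogeneous activations. For our class, these methods give nothing below $P_L/\sqrt m$. To our knowledge, Theorems 2 and 3 are the first distribution-free bounds of this kind in which thresholding lowers the exponential rate.

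Parameter-counting bounds for unfolded networks depend mildly on depth but polynomially on dimension (Schnoor et al., 2021; see Chou et al., 2026). They can be better than ours for narrow networks. Li et al. (2026) obtain savings by assuming that few neurons are active, which we do not assume.

The shattering property of conjunctions is classical (Littlestone, 1988). Square-root savings are known for a single aggregation step, such as a maximum of $k$ functions (Foster & Rakhlin, 2019; Attias & Kontorovich, 2021). Those results lose logarithmic factors at each application, so iterating them over $L$ layers erases the saving.

We write $c,C$ for positive universal constants, $\boldsymbol g$ for a standard Gaussian vector in $\mathbb R^m$, and $\|\boldsymbol W\|_\infty$ for the largest $L_1$ norm of a row of $\boldsymbol W$. Scalar operations act on vectors entrywise.

## 2 Preliminaries

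### 2.1 Network architecture

The observation is $\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol e$, where $\boldsymbol x\in\mathbb R^n$ has at most $\rho n$ nonzero entries and $\rho\le1$. The class $\mathcal H^L$ consists of the maps $\boldsymbol y\mapsto\boldsymbol h^L$ given by
$$
\boldsymbol h^l=\mathcal S_\lambda(\boldsymbol W^l\boldsymbol h^{l-1}+\boldsymbol b),\qquad \|\boldsymbol W^l\|_\infty\le B_l,\quad\|\boldsymbol W^1\|_2\le B_1,
$$
where $\mathcal S_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$. The initialization $\boldsymbol h^0$ and the bias $\boldsymbol b$ are fixed functions of $\boldsymbol y$, with $\|\boldsymbol b\|_\infty\le\beta\le\lambda$. We consider two settings.

- **Entrywise setting.** Here $\|\boldsymbol h^0\|_\infty\le B_0$, and $\boldsymbol b$ may depend on $\boldsymbol y$. This includes $\boldsymbol b=\boldsymbol A^T\boldsymbol y$ with an initialization that uses a smaller threshold.
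- **$L_1$ setting.** Here $\|\boldsymbol h^0\|_1\le B_0$, and $\boldsymbol b$ does not depend on $\boldsymbol y$. These are the hypotheses used in the proof of (1), which cancels the bias as a constant common to all samples.

Some restriction such as $\beta\le\lambda$ is needed. The choice $\boldsymbol b=\boldsymbol A^T\boldsymbol y$, $\boldsymbol h^0=\mathcal S_\lambda(\boldsymbol b)$ displayed by Shultzman et al. gives a nonzero network only if the bias can exceed the threshold. For that choice the worst-case GE is at least $cP_L/\sqrt m$, so there is no saving to measure (Remark 1).

Put $\mu=\lambda-\beta$ and
$$
P_l=B_0\prod_{j=1}^lB_j,\qquad a_0=B_0,\qquad a_l=B_la_{l-1}-\mu .
$$
We assume $a_L>0$, since otherwise the output is identically zero. Then $\|\boldsymbol h^l\|_\infty\le a_l\le P_l$ for all $l$. For equal norms,
$$
a_L=B_0B^L-\mu\,\frac{B^L-1}{B-1}.\tag{2}
$$

### 2.2 Generalization and Estimation Errors

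The loss is $\frac1n\sum_j\ell(h_j,x_j)$, with $\ell$ 1-Lipschitz in its first argument. Let $L_{\mathcal D}$ be its expectation and $L_S$ its average over $m$ i.i.d. samples. The GE of the class and the EE of an estimator $\hat{\boldsymbol h}$ are
$$
\mathcal G=\mathbb E_S\sup_{\boldsymbol h\in\mathcal H^L}\big(L_{\mathcal D}(\boldsymbol h)-L_S(\boldsymbol h)\big),\qquad
\mathcal E(\hat{\boldsymbol h})=L_{\mathcal D}(\hat{\boldsymbol h})-\inf_{\boldsymbol h\in\mathcal H^L}L_{\mathcal D}(\boldsymbol h).
$$
We denote by $\mathcal G^*_\infty$ and $\mathcal G^*_1$ the suprema of $\mathcal G$ over $\boldsymbol A,\mathcal D,\ell,\boldsymbol h^0,\boldsymbol b$ in the two settings.

### 2.3 Rademacher Complexity based Bounds

For $F\subset\mathbb R^m$, let $w(F)=\mathbb E\sup_{f\in F}\langle\boldsymbol g,f\rangle$. If $F$ contains the sample values of all output neurons of all networks, then symmetrization, contraction, and comparison of Rademacher with Gaussian averages give
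$$
\mathcal G\le\sqrt{2\pi}\,\mathbb E_S\,w(F)/m\tag{3}
$$
(Bartlett & Mendelson, 2002). We use three further facts. In the first two, the vectors $X_t,Y_t$ and the offsets $o_t$ are bounded.

**(F1) Sudakov–Fernique inequality with offsets** (Vitale, 2000). If $\|X_t-X_{t'}\|_2\le\|Y_t-Y_{t'}\|_2$ for all $t,t'$, then
$$\mathbb E\sup_t(\langle\boldsymbol g,X_t\rangle+o_t)\le\mathbb E\sup_t(\langle\boldsymbol g,Y_t\rangle+o_t).$$

**(F2) Exponential moment bound.** For $\theta>0$,
$$
\mathbb E\exp\Big(\theta\sup_t\big[\langle\boldsymbol g,X_t\rangle-\tfrac\theta2\|X_t\|_2^2+o_t\big]\Big)\le\exp\Big(\theta\,\mathbb E\sup_t\big[\langle\boldsymbol g,X_t\rangle+o_t\big]\Big).
$$
Indeed, Bobkov & Götze (1999) give $\mathbb E\exp\inf_y[\varphi(y)+\frac12\|\boldsymbol g-y\|_2^2]\le\exp\mathbb E\varphi(\boldsymbol g)$ for Lipschitz $\varphi$. Take $\varphi(y)=\theta\sup_t(\langle y,X_t\rangle+o_t)$ and use $\inf\sup\ge\sup\inf$.

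**(F3) Covering by fat-shattering** (Alon et al., 1997). A set $F\subset[-1,1]^m$ $\epsilon$-shatters a set of coordinates if there are numbers $r_i$ such that, for every sign pattern $\xi$, some $f\in F$ has $\xi_i(f_i-r_i)\ge\epsilon$ on all those coordinates. Let $\operatorname{fat}_\epsilon(F)$ be the largest size of such a set. For $\epsilon\le1/2$, $F$ has an $\epsilon$-cover in $L_\infty$ of log-cardinality at most $C(1+\operatorname{fat}_{\epsilon/4}(F))\log^2(2m/\epsilon)$.

## 3 Generalization Error Bounds: Global Properties

We begin with the property of soft-thresholding that limits its benefit. All proofs are in the supplementary material.

**Lemma 1 (Soft-thresholding computes conjunctions).** Suppose that $\boldsymbol h^0\in\{0,B_0\}^n$ and that some coordinate has bias $\beta$. For any $k\le P_L/a_L$ input coordinates, a network with one nonzero row per layer outputs $a_L$ at that coordinate if all $k$ inputs equal $B_0$, and $0$ otherwise.

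**Theorem 1 (Generalization error lower bounds).** Let $L\ge2$, $\rho n\ge4$, and $K=\min\{P_L/a_L,\rho n/4\}$. Then
$$
\mathcal G_1^*\ge\frac{c\,a_L}{\sqrt m},\qquad
\mathcal G_\infty^*\ge c\,a_L\min\left\{1,\sqrt{\frac{K\log(\rho n/K)}m}\right\}.
$$
Both bounds hold with noiseless observations and the $L_1$ loss. The second holds for a constant bias, and also for $\boldsymbol b=\boldsymbol A^T\boldsymbol y$ when $\beta>0$.

For large $n$ and $m$, the second bound involves the geometric mean $\sqrt{a_LP_L}$. The next theorem shows that no arrangement of layers or signs does much better than one conjunction.

**Theorem 2 (Generalization error bound for bounded entries).** Suppose that $\lambda\le\kappa a_l$ for all $l$, where $\kappa\ge1$. There is a constant $C_\kappa$, depending only on $\kappa$, such that
$$
\mathcal G^*_\infty\le e^{C_\kappa L^{2/3}}\sqrt{\frac{a_LP_L\,\log(4n)\log^3(2m)}m}.
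$$

The idea is that a neuron can be far from zero only if the neurons below it are, on average, close to the ends of their ranges. Such nearly constant signals have little variance. To use this, we must first discard the paths that pass through inactive neurons, and describing those neurons appears as hard as describing the network. We break this circularity by comparing each neuron with an average of random conjunctions.

An input of bounded $L_1$ norm has at most one entry near $B_0$, which rules out long conjunctions. The saving is then complete.

**Theorem 3 (Generalization error bound for bounded $L_1$ norm).** For every depth, dimension and choice of norms,
$$\mathcal G_1^*\le C\,a_L\sqrt{\frac{\log(2m)}m}.$$

Substituting (2) into Theorems 1–3 gives the following.

**Corollary 1 (Design rule).** Let $\mu>0$, $B_l=B$, and $\rho n\ge4$.

1. In the $L_1$ setting, the worst-case GE is bounded uniformly in $L$ if and only if $B\le1+\mu/B_0$. In that case it is at most $CB_0\sqrt{\log(2m)/m}$.
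2. Let $B=1+\mu/B_0$, so that $a_l=B_0$ for all $l$. If $L\ge2$, $\rho n\ge4B^L$ and $m\ge B^L\log n$, then
$$
cB_0B^{L/2}\sqrt{\frac{\log(\rho n/B^L)}m}\le\mathcal G^*_\infty\le B_0B^{L/2}e^{O(L^{2/3})}\sqrt{\frac{\log(4n)\log^3(2m)}m}.
$$
The implied constant depends only on $\lambda/B_0$.

The value $B=1+\mu/B_0$ is the only common norm for which the range neither reaches zero nor diverges. At this value, norm-product bounds require about $B^{2L}$ samples. With bounded entries in high dimension, the correct dependence on depth is $B^{L+o(L)}$.

## 4 Estimation Error Bounds: Local Properties

One might hope that localization, or a better algorithm, removes the growth in Corollary 1. We test this with $B_0=1$ and $B_l=B=1+\mu$, so that all outputs lie in $[-1,1]$, and with the loss $\ell(h,x)=(h-x)^2/4$.

**Theorem 4 (Estimation error lower bound).** Let $L\ge2$, $\rho n\ge16$, and $B^L\log_2(\rho n)\le m\le\rho n/(256B^L)$. In the entrywise setting there are $\boldsymbol A$, $\boldsymbol h^0$, $\boldsymbol b$ and a finite family of noiseless distributions with $\boldsymbol x\in\{0,1\}^n$ and $\mathbb E[\boldsymbol x\mid\boldsymbol y]\in\mathcal H^L$, such that every learning algorithm satisfies
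$$
\max_{\mathcal D}\ \mathbb E_S\,\mathcal E(\hat{\boldsymbol h})\ge c\rho\sqrt{\frac{B^{L-1}\log(\rho n)}m}.
$$

These distributions satisfy the inequality in Assumption 1 of Shultzman et al. with constant $4$, because the regression function lies in the class. That inequality therefore cannot yield a dimension-free $1/m$ rate for inputs with bounded entries.

Empirical risk minimization satisfies $\mathbb E_S\mathcal E\le\mathcal G$. By Theorem 2, it attains the optimal exponents in both $L$ and $m$.

## 5 Conclusion

Soft-thresholding replaces the norm product $P_L$ by the range $a_L$ for $L_1$-bounded inputs, and by $\sqrt{a_LP_L}$ for inputs with bounded entries. The lower bounds show that neither replacement can be improved in the worst case.

Theorem 2 identifies the exponential rate, but its constants are too large to be numerically useful at small depth. We do not know whether its factor $e^{O(L^{2/3})}$ can be made polynomial, and we have not treated ADMM networks.

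## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
- I. Attias, A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763, 2021.
- A. Barron, J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities. *JMLR*, 2002.
- S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
- H.-H. Chou, J. Maly, H. Rauhut. Compressive sensing: introduction and relations to deep learning. arXiv:2608.24211, 2026.
- D. Foster, A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv preprint, 2019.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
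- K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
- X. Li, Z. Sha, J. Jiang, J. Gao, A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- J. Nakhleh, R. Nowak. Deep neural variation spaces. arXiv:2607.05546, 2026.
- B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- E. Schnoor, A. Behboodi, H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364, 2021.
- N. Shlezinger et al. Deep unfolding: recent developments, theory, and design guidelines. arXiv:2512.03768, 2025.
- A. Shultzman, E. Azar, M. Rodrigues, Y. Eldar. Generalization and estimation error bounds for model-based neural networks. *ICLR*, 2023.
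- A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
- A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.
- R. Vitale. Some comparisons for Gaussian processes. *Proc. AMS*, 2000.

## A Supplementary Material

### A.1 Generalization error lower bounds

**Proof of Lemma 1.** Give the $k$ inputs weight $B_1/k$ each. Then pass the result along the chosen coordinate with weights $B_2,\dots,B_L$. On nonnegative arguments, $\mathcal S_\lambda(t+\beta)=(t-\mu)_+$. If $j$ of the inputs are zero, induction shows that the value at layer $l$ is $(a_l-jP_l/k)_+$. At layer $L$ this vanishes whenever $j\ge1$. ∎

**Proof of Theorem 1.** Let $k=\lfloor K\rfloor$, $q=\lfloor\log_2(\rho n/(2k))\rfloor\ge1$, and $d=kq$. Then $d\ge cK\log(\rho n/K)$.

Index the first $k2^q\le\rho n/2$ coordinates by pairs $(i,U)$ with $i\in[k]$ and $U\subseteq[q]$. Call these coordinates observed. For $(i,t)\in[k]\times[q]$, define $\boldsymbol x^{(i,t)}$ to vanish on the unobserved coordinates and to satisfy
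$$
x^{(i,t)}_{(i',U)}=1-\mathbf 1\{i'=i,\ t\in U\}.\tag{4}
$$
The conjunction of the coordinates $(1,U_1),\dots,(k,U_k)$ holds at $\boldsymbol x^{(i,t)}$ exactly when $t\notin U_i$. Such conjunctions therefore realize every binary pattern on these $d$ points.

Let $\boldsymbol x=0$ with probability $1/2$, and give each point (4) probability $p=1/(2d)$. Take $\boldsymbol A=\sqrt{B_0}\,[\boldsymbol I\ \ 0]$, $\boldsymbol e=0$, $\boldsymbol h^0=\boldsymbol A^T\boldsymbol y$, and $\boldsymbol b=\beta\mathbf 1$. Apply Lemma 1 along an unobserved coordinate, and copy the row of the last layer to all unobserved coordinates. The matrix $\boldsymbol W^1$ has one nonzero row, so $\|\boldsymbol W^1\|_2\le B_1$.

If $f\in\{0,a_L\}$ is the resulting output, the $L_1$ loss is $(1-k2^q/n)f+\|\boldsymbol x\|_1/n$. The second term does not depend on the network and contributes zero to $\mathcal G$. Choose $f=a_L$ on those points (4) whose empirical frequency $\hat p$ is below $p$. This gives
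$$
\mathcal G\ge\tfrac12a_L\,d\,\mathbb E(p-\hat p)_+\ge c\,a_L\,d\min\{p,\sqrt{p/m}\}.
$$
For the last step, if $mp\le1$ then $\hat p=0$ with probability at least $1/4$. If $mp>1$, apply Hölder's inequality to the second and fourth moments of $\hat p-p$. This proves the bound on $\mathcal G^*_\infty$.

With $k=q=1$ the input has at most one nonzero entry, which gives the bound on $\mathcal G_1^*$.

To obtain $\boldsymbol b=\boldsymbol A^T\boldsymbol y$, take $\boldsymbol A=\sqrt\beta\,[\boldsymbol I\ \ \boldsymbol u\cdots\boldsymbol u]$, where $\boldsymbol u$ is the unit vector of coordinate $(1,\emptyset)$. Let $\boldsymbol h^0=(B_0/\beta)\boldsymbol b$, which equals $\mathcal S_{\beta-B_0}(\boldsymbol b)$ when $B_0\le\beta$. Every unobserved coordinate has bias $\beta$ at the points (4), and the network vanishes at $\boldsymbol x=0$. The outputs are therefore unchanged. ∎

**Remark 1.** In the last construction take $k=q=1$ and $\beta=\lambda+B_0$, and multiply the repeated columns by $\lambda/\beta$. At the nonzero point, $\boldsymbol h^0=\mathcal S_\lambda(\boldsymbol b)$ has the single nonzero entry $B_0$, and the unobserved coordinates have bias $\lambda$. Their output can be $P_L$ or $0$. Hence $\mathcal G\ge cP_L/\sqrt m$.

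### A.2 Gaussian complexity of pruned networks

Fix the sample. For $\gamma\ge0$, define $\sigma_\gamma(t)=\mathcal S_\gamma((1+\gamma)t)$ on $[-1,1]$. This map is odd, nondecreasing and $(1+\gamma)$-Lipschitz, and it fixes $-1$, $0$ and $1$. For $t\ge0$,
$$
1-\sigma_\gamma(t)=\min\{1,(1+\gamma)(1-t)\}.\tag{5}
$$

**Trees.** Fix $\alpha_l,\gamma_l\in[0,1]$ for $1\le l\le N$. A *leaf* $u$ has level $0$. Its value $f_u\in[-1,1]^m$ is one of the $4n$ signed coordinates of $(\boldsymbol h^0/B_0,\boldsymbol b/\beta)$, evaluated on the sample, with $0/0=0$.

A node $v$ of level $l\ge1$ has finitely many children, weighted by a probability distribution whose expectation we denote by $\mathbb E_v$. Nodes of level $l-1$ receive total weight $1-\alpha_l$, and additional leaves receive total weight $\alpha_l$. Set
$$
\bar f_v=\mathbb E_vf_u,\qquad f_v=\sigma_{\gamma_l}(\bar f_v).
$$
Let $F$ be the set of root values of all such trees of depth $N$. Define
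$$
K_0=1,\qquad K_l=(1+\gamma_l)\big((1-\alpha_l)K_{l-1}+\alpha_l\big).
$$

**Networks are trees.** We have $B_la_{l-1}+\beta=a_l+\lambda$. Hence a signed neuron $\pm h_j^l/a_l$ is obtained by the rule above with $\gamma=\lambda/a_l$ and $\alpha=\beta/(a_l+\lambda)$. Unused weight is split between a neuron and its negative.

By (5), the factors $1+\gamma$ multiply under composition. Each layer can thus be split into $\lceil\log_2(1+\kappa)\rceil$ levels with $\gamma\le1$. The normalized outputs $h_j^L/a_L$ then belong to $F$, with
$$
N=L\lceil\log_2(1+\kappa)\rceil,\qquad a_LK_N=P_L+\beta\sum_{l=1}^L\frac{P_L}{P_l}\le(1+\kappa L)P_L.\tag{6}
$$
The inequality uses $\beta\le\kappa a_l\le\kappa P_l$.

**Labelings.** Let $V\ge\log(4n)$. A *labeling of size $V$* assigns to each node of level $l\ge1$, in every tree, a code from a fixed set of cardinality at most $e^{K_lV}$. It also assigns a label $s_v\in\{-1,0,1\}^m$. The label must be a fixed function of the codes on the path from the root to $v$, and a zero entry must remain zero at all descendants.

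The *pruned values* $f'$ and the *masses* $M$ are defined as follows. For a leaf $u$ with parent $v$, put $f'_u=s_u=|s_v|f_u$ and $M_u=0$. For a node of level $l\ge1$, put
$$
f'_v=\sigma_{\gamma_l}(\mathbb E_vf'_u),\qquad M_v=(1+\gamma_l)\,\mathbb E_v\big(|s_u-s_v|+M_u\big).\tag{7}
$$
By induction, $|f'_v-s_v|\le M_v$. Both $f'_v$ and $M_v$ vanish wherever $s_v$ does.

**Lemma 2 (Pruned networks).** Suppose that a labeling of size $V$ has $\|M_{\rm root}\|_\infty\le M$ for every tree. Then the set $F'$ of pruned root values satisfies
$$w(F')\le2(N+1)\sqrt{(M+2)K_NVm}.$$

**Proof.** We peel off one level at a time, using exponential moments as in Golowich et al. (2018), and carry the mass as a penalty.

For a node $u$ whose parent has label $s$, put $X_u=f'_u-s$ and $D_u=|s_u-s|+M_u$. At the root use $s=\mathbf 1$. Define
$$
\Psi_l(\eta)=\max\,\mathbb E\sup_v\big[\langle\boldsymbol g,f'_v-s_v\rangle-\eta\|M_v\|_1\big],\qquad
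\Phi_l(\eta)=\max\,\mathbb E\sup_u\big[\langle\boldsymbol g,X_u\rangle-\eta\|D_u\|_1\big].
$$
In $\Psi_l$, the supremum is over level-$l$ nodes, in all trees, with a given sequence of codes from the root. In $\Phi_l$, only the sequence up to the parent is given. The outer maximum is over these sequences. We treat the signed coordinate of a leaf as its code, so $\Psi_0=0$.

Within $\Psi_l$ the label $s_v$ is fixed. Apply (F1) to remove $\sigma_{\gamma_l}$, and bound each average over children by a supremum. This gives
$$
\Psi_l(\eta)\le(1+\gamma_l)\big[(1-\alpha_l)\Phi_{l-1}(\eta)+\alpha_l\Phi_0(\eta)\big].\tag{8}
$$

Next, $|X_u|\le\min\{2,D_u\}$, so $\|X_u\|_2^2\le2\|D_u\|_1$. For $\eta\ge\theta>0$, the expression inside $\Phi_l(\eta)$ is therefore at most
$$\langle\boldsymbol g,X_u\rangle-\tfrac\theta2\|X_u\|_2^2-(\eta-\theta)\|M_u\|_1.$$
Let $Z$ be its supremum when the code of $u$ is also fixed. Then $s_u-s$ is a fixed vector, and (F2) gives $\mathbb Ee^{\theta Z}\le e^{\theta\Psi_l(\eta-\theta)}$. Summing over the codes of $u$ and applying Jensen's inequality yields
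$$
\Phi_l(\eta)\le K_lV/\theta+\Psi_l(\eta-\theta).\tag{9}
$$

By (8), (9) and induction, $\Phi_l((l+1)\theta)\le(l+1)K_lV/\theta$. Since $\|D_{\rm root}\|_1\le m(M+2)$,
$$w(F')\le(N+1)\big(K_NV/\theta+\theta m(M+2)\big).$$
Optimizing over $\theta$ finishes the proof. ∎

### A.3 Generalization error bound for bounded entries

We apply Lemma 2 twice. The first labeling changes the outputs slightly and bounds the fat-shattering dimension. That bound supplies the codes for a second labeling, which leaves the outputs unchanged.

**Lemma 3 (Fat-shattering dimension).** For $0<\epsilon\le1$,
$$\operatorname{fat}_\epsilon(F)\le C\epsilon^{-2}N^6e^{\sqrt{8N/\epsilon}}\,K_N\log(4n)\log(2m).$$

**Proof.** At a node of level $l$ we write $\gamma=\gamma_l$.

*Step 1: a comparison network.* At a leaf, put $p^\pm=(1\mp f)/2$. At other nodes, put
$$
\bar p_v^\pm=\mathbb E_vp_u^\pm,\qquad p_v^\pm=(1+\gamma)\bar p_v^\pm-\gamma(\bar p_v^\pm)^2 .
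$$
This quadratic is increasing on $[0,1]$. By induction,
$$
0\le\bar p_v^\pm\le p_v^\pm\le1,\qquad\bar p_v^++\bar p_v^-\ge1,\qquad p_v^\pm\le1\mp f_v.\tag{10}
$$
The last inequality uses $1-\sigma_\gamma(x)\ge\min\{1,(1+\gamma)(1-x)\}$, which holds on all of $[-1,1]$.

We also have
$$1-p_v^\pm=(1-\gamma)(1-\bar p_v^\pm)+\gamma(1-\bar p_v^\pm)^2.$$
By induction, $1-\bar p_v^\pm$ is the expectation of a random product of factors $(1+z)/2$, where each $z$ is a leaf value. The expected number of factors is at most $K_l$.

We now use Maurey's sampling argument (Pisier, 1981). Let $\zeta=1/(4N)$, and average $r=\lceil\zeta^{-2}\log(8m)\rceil$ independent products. By Hoeffding's inequality, the average is within $\zeta$ of its mean at all samples with probability at least $3/4$. By Markov's inequality, it uses at most $2rK_l$ factors with probability at least $1/2$.

An average with both properties is described by a word of length at most $3rK_l$ over $4n+1$ letters. We take the resulting approximations $(\hat p_v^+,\hat p_v^-)$ as the code of $v$. Then $\|\hat p_v^\pm-\bar p_v^\pm\|_\infty\le\zeta$, and we may take
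$$V=CN^2\log(4n)\log(2m).$$

*Step 2: the labels.* In Steps 2–4 we work at a fixed sample. Put
$$
\pi_v=\min\{\bar p_v^+,\bar p_v^-\},\qquad\hat\pi_v=(\min\{\hat p_v^+,\hat p_v^-\}-2\zeta)_+,\qquad c_v=\gamma\hat\pi_v^2\le1 .
$$
Then $\hat\pi_v\le\pi_v\le\hat\pi_v+3\zeta$, and $c_v>0$ implies $\pi_v\ge\zeta$.

Let $R_v$ be the sum of the costs $c$ over the strict ancestors of $v$, and let $t=8/\epsilon$. Set $s_v=0$ if $R_v+c_v>t$. Otherwise let $s_v$ be the sign $s$ minimizing $\hat p_v^s$, with ties going to $+1$. In the latter case (10) gives
$$
\bar p_v^{-s}\ge\tfrac12-\zeta\ge\tfrac14,\qquad\text{and hence}\qquad\bar p_v^s\le4\pi_v.\tag{11}
$$

*Step 3: the mass is small.* Let $s=s_v\ne0$. We claim that every child satisfies $|s_u-s|\le2p_u^s/\zeta$. For a leaf, $|s_u-s|=2p_u^s$. For any other child, $s_u=0$ implies $c_u>0$, so $p_u^s\ge\zeta$, while $s_u=-s$ implies $p_u^s\ge1/4$ by (11). This proves the claim. Averaging and using (11) gives
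$$\mathbb E_v|s_u-s_v|\le8\pi_v/\zeta .$$

Let $q_v=\min\{p_v^+,p_v^-\}$. Then $\mathbb E_vq_u\le\pi_v$, and
$$q_v=(1+\gamma)\pi_v\Big(1-\frac{\gamma\pi_v}{1+\gamma}\Big)\ge(1+\gamma)\pi_ve^{-\gamma\pi_v}.$$
Let $H_v$ be the sum of $\gamma\pi$ over the strict ancestors of $v$. If $s_v\neq0$, the Cauchy–Schwarz inequality gives
$$H_v+\gamma\pi_v\le\sqrt{Nt}+3\zeta N\le H:=\sqrt{Nt}+1.$$

It follows by induction on the level that $M_v\le(8l/\zeta)e^{H-H_v}q_v$ whenever $s_v\ne0$. Indeed, (7) and the inductive hypothesis give
$$
M_v\le(1+\gamma)\pi_v\,\frac8\zeta\Big(1+(l-1)e^{H-H_v-\gamma\pi_v}\Big)\le\frac{8l}\zeta e^{H-H_v}q_v .
$$
We may therefore take $M=32N^2e^{1+\sqrt{Nt}}$.

*Step 4: pruning changes the output little.* At a node, write $\mathsf h=\max\{f,f'\}$, $\mathsf l=\min\{f,f'\}$ and $\Delta=\mathsf h-\mathsf l$. For $\omega\in(0,1]$, consider the two inequalities
$$
\Delta\le\omega(1-\mathsf l)-\omega^2p^+,\qquad\Delta\le\omega(1+\mathsf h)-\omega^2p^-.\tag{12}
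$$
The first is equivalent to
$$1-\mathsf h\ge(1-\omega)(1-\mathsf l)+\omega^2p^+,\tag{13}$$
and the second is its mirror image. Each defines a convex set of tuples $(f,f',p^+,p^-)$.

Define $\omega(R)=\big(1+(t-1-R)_+/2\big)^{-1}$. We prove by induction on the level that every node with $R_v\le t$ satisfies (12) with $\omega(R_v)$.

At a leaf, $f'=f$ and the claim is immediate. At a non-leaf with $s_v=0$, we have $R_v>t-1$, so $\omega(R_v)=1$. Also $f'_v=0$, and the claim follows from (10).

In the remaining case, put $\omega=\omega(R_v+c_v)$ and $\omega'=\omega(R_v)$. Then
$$0\le\omega-\omega'\le\omega^2c_v/2,\qquad c_v\le\gamma(\bar p_v^\pm)^2.$$
By convexity, the averages $(\bar f_v,\mathbb E_vf'_u,\bar p_v^+,\bar p_v^-)$ satisfy (12) with $\omega$.

Suppose first that $\mathsf h>0$ at $v$. Applying $\sigma_\gamma$ then multiplies $1-\mathsf h$ by exactly $1+\gamma$, and multiplies $1-\mathsf l$ by at most $1+\gamma$. Moreover, $(1+\gamma)\bar p_v^+\ge p_v^++c_v$. Multiplying (13) for the averages by $1+\gamma$ gives
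$$
1-\mathsf h\ge(1-\omega)(1-\mathsf l)+\omega^2p_v^++\omega^2c_v\ge(1-\omega')(1-\mathsf l)+\omega'^2p_v^+,
$$
where we used $1-\mathsf l\le2$. This is the first inequality of (12) with $\omega'$. By symmetry, the second holds with $\omega'$ whenever $\mathsf l<0$.

Now suppose that $\mathsf h\le0$. Then $\Delta\le\omega'$. This is trivial if $\mathsf l=0$, and it follows from the second inequality if $\mathsf l<0$. Since $1-\mathsf l\ge1+\Delta$,
$$
\omega'(1-\mathsf l)-\omega'^2p_v^+\ge\omega'(1+\Delta)-\omega'^2=\Delta+(\omega'-\Delta)(1-\omega')\ge\Delta .
$$
Thus the first inequality holds in all cases, and by symmetry so does the second. This completes the induction.

At the root we obtain $|f-f'|\le2\omega(0)=4/(t+1)\le\epsilon/2$.

*Step 5: shattering.* Suppose that $F$ $\epsilon$-shatters $d$ samples. Restrict to these samples and apply Steps 1–4. Then $F'$ shatters them at scale $\epsilon/2$, so $w(F')\ge\epsilon d/\sqrt{2\pi}$. Lemma 2 gives $d\le C\epsilon^{-2}N^2MK_NV$, which is the claim. ∎

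**Proof of Theorem 2.** Let $\epsilon\le1/2$. The vectors $\bar f_v$ of level $l$ are root values of depth-$l$ trees in which $\gamma_l$ is replaced by $0$. Lemma 3 and (F3) therefore provide codes $\hat f_v$ with $\|\hat f_v-\bar f_v\|_\infty\le\epsilon$ and
$$V=C\epsilon^{-2}N^6e^{\sqrt{32N/\epsilon}}\log(4n)\log(2m)\log^2(2m/\epsilon).$$

Fix a sample. Set $s_v=0$ if the parent has label $0$ or if $|\hat f_v|\le\frac\gamma{1+\gamma}-\epsilon$. Otherwise let $s_v$ be the sign of $\hat f_v$, taken to be $+1$ at zero. The first non-leaf with label $0$ on a path has $f_v=0$. Hence pruning does not change the root, and $F'=F$.

To bound the mass, put $\delta_v=1-|f_v|$ and $\bar\delta_v=1-|\bar f_v|$, so that $\mathbb E_v\delta_u\le\bar\delta_v$. Let $s=s_v\ne0$. Then $|\bar f_v|>\frac\gamma{1+\gamma}-2\epsilon$, and so $(1+\gamma)\bar\delta_v\le1+4\epsilon$. With (5), this gives
$$(1+\gamma)\bar\delta_v\le(1+4\epsilon)\delta_v.\tag{14}$$

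Every child satisfies $|s_u-s|\le4(1-sf_u)$. For a leaf, $|s_u-s|=1-sf_u$. For any other child, $s_u\ne s$ implies $sf_u\le\epsilon\le1/2$.

Also $1-s\bar f_v\le3\bar\delta_v$, because either $s\bar f_v=|\bar f_v|$ or $|\bar f_v|\le\epsilon$. Thus
$$M_v\le(1+\gamma)\big(12\bar\delta_v+\mathbb E_vM_u\big).$$
By (14) and induction, $M_v\le12\,l\,(1+4\epsilon)^l\delta_v$. We may take $M=12Ne^{4\epsilon N}$.

Choose $\epsilon=N^{-1/3}/2$. Lemma 2 yields
$$w(F)\le e^{CN^{2/3}}\sqrt{K_N\,m\log(4n)\log^3(2m)}.$$
Multiplying by $a_L$ and applying (3) and (6) completes the proof. ∎

### A.4 Generalization error bound for bounded $L_1$ norm

The next lemma is a discrete form of the change of variables for monotone shifts of Gaussian measure (see Üstünel & Zakai, 2000).

**Lemma 4 (Monotone selection).** Let $t$ range over a finite ordered set. Suppose that $\|v_t\|_2^2\le m$ and $\langle v_t-v_{t'},X_t-X_{t'}\rangle\ge0$ for all $t,t'$. Let $t(\boldsymbol g)$ be the first maximizer of $\langle\boldsymbol g,X_t\rangle+o_t$. Then, for $\Lambda>0$,
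$$\Pr\big(\langle\boldsymbol g,v_{t(\boldsymbol g)}\rangle\le-\Lambda\big)\le e^{-\Lambda^2/(2m)}.$$

**Proof.** Let $\Omega_t=\{g:t(g)=t\}$ and $\theta=\Lambda/m$. If $g\in\Omega_t$ and $g'\in\Omega_{t'}$ with $t\ne t'$, then maximality and the tie-breaking rule give $\langle g-g',X_t-X_{t'}\rangle>0$. Hence $g+\theta v_t\ne g'+\theta v_{t'}$.

The translates $\Omega_t+\theta v_t$ are thus disjoint. Summing their Gaussian measures gives
$$\mathbb E\exp\big(-\theta\langle\boldsymbol g,v_{t(\boldsymbol g)}\rangle-\theta^2m/2\big)\le1.$$
Markov's inequality finishes the proof. ∎

**Proof of Theorem 3.** We define a score on the neurons of all layers and show that, with high probability, an input coordinate maximizes it.

*Normalization.* By monotone convergence, it suffices to consider finitely many networks. List all their signed, normalized neurons $f=\pm h_j^l/P_l\in\mathbb R^m$ in order of increasing layer. Put $r_l=a_l/P_l$, $\delta=r_L$, and $z_j=h^0_j/B_0$. Note that $r_l=r_{l-1}-\mu/P_l$.

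For $l\ge1$ we can write $f=u-\phi$. Here $u$ is a convex combination of listed neurons of layer $l-1$, and $\phi$ is $u$ clipped to an interval that contains $[-\mu/P_l,\mu/P_l]$. The interval is the same for all samples because the bias is constant. For $l=0$, put $u=f$.

By induction, $|f(i)|\le(\max_j|z_j(i)|-1+r_l)_+$. We discard the samples with $\max_j|z_j(i)|\le1-\delta$, on which every output vanishes.

Split the remaining samples into two groups by the sign of a coordinate of largest magnitude. Since $w$ is subadditive over this split, it suffices to treat one group. Partition that group into *cells* by the index of this coordinate. On a cell $I$ with index $j(I)$, the values of $z_{j(I)}$ lie in an interval of length $\delta$. By the $L_1$ bound, all other $z_j$ have magnitude at most $\delta$ on $I$.

*The score.* Let $Q_I$ be the orthogonal projection that subtracts the mean on $I$ and leaves the other entries unchanged. Put
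$$\nu_I(f)=\max_If-\min_If+\max_{I^c}f_++\max_{I^c}(-f)_+,$$
with empty maxima equal to $0$. With $\Lambda=\sqrt{6m\log(2m)}$, define
$$
\Xi_I(f,l)=\langle\boldsymbol g,Q_If\rangle+\Lambda\nu_I(f)-4\Lambda\big(r_l-\max_I|f|\big).
$$
This is convex in $f$. For each $I$, select the first listed neuron that maximizes $\Xi_I$.

*A good event.* To each neuron, cell $I$ and integer $k$, associate three vectors, breaking ties in a fixed way:

- $Q_I\mathbf 1_U$, where $U$ indexes the $k$ largest entries of $u$ on $I$;
- $\mathbf 1_U$, where $U$ indexes the $k$ largest entries of $u$ on $I^c$;
- $-\mathbf 1_U$, where $U$ indexes the $k$ smallest entries of $u$ on $I^c$.

Since $f$ is a nondecreasing function of $u$, each $U$ also indexes $k$ largest, or $k$ smallest, entries of $f$. For fixed $I$, $k$ and type, Lemma 4 therefore applies with $X=Q_If$.

Consider the event on which the following hold for every cell $I$.

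- (a) Every vector associated with $I$ and its selected neuron has inner product at least $-\Lambda$ with $\boldsymbol g$.
- (b) $|\langle\boldsymbol g,\mathbf 1_I\rangle|\le\Lambda$ and $|\langle\boldsymbol g,Q_Iz_{j(I)}\rangle|\le\delta\Lambda$.
- (c) $|\langle\boldsymbol g,z_j\rangle|\le\Lambda$ for all $j$.

For (c), note that $\sum_j\|z_j\|_2^2\le m$ and $e^{-\Lambda^2/(2\|z_j\|_2^2)}\le(\|z_j\|_2^2/m)\,e^{-\Lambda^2/(2m)}$. The event thus fails with probability at most
$$(2m^2+4m+2)\,e^{-\Lambda^2/(2m)}\le1/m.$$

*The maximum score.* On this event, let $\Xi^*$ be the largest score over all cells and neurons. It is attained by a cell $I$ and its selected neuron $(f,l)$. We claim that $\Xi^*\le6\delta\Lambda$. This is clear if $f=0$, so assume $f\ne0$.

First, $f$ cannot vanish on $I$. If it did, then
$$\Xi_I(f,l)\le\langle\boldsymbol g,f\rangle+2\Lambda\|f\|_\infty-4\Lambda r_l.$$
By (b), a cell on which $|f|$ attains its maximum would have score at least $\langle\boldsymbol g,f\rangle+3\Lambda\|f\|_\infty-4\Lambda r_l$, which is larger.

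Second, $l=0$. Suppose otherwise. Since $f$ does not vanish on $I$,
$$\max_I|u|\ge\max_I|f|+r_{l-1}-r_l.$$
Both $f$ and $\phi$ are nondecreasing functions of $u$ that vanish at zero. Hence $\nu_I(u)=\nu_I(f)+\nu_I(\phi)$. Decomposing $\phi$ into level sets writes $Q_I\phi$ as a nonnegative combination of the vectors in (a), with total coefficient $\nu_I(\phi)$. Therefore
$$
\Xi_I(u,l-1)-\Xi_I(f,l)\ge\langle\boldsymbol g,Q_I\phi\rangle+\Lambda\nu_I(\phi)\ge0 .
$$
By convexity, some neuron of layer $l-1$ scores at least $\Xi^*$. This contradicts the choice of the first maximizer.

Thus $f=\pm z_j$ for some $j$. If $j=j(I)$, then $\nu_I(f)\le3\delta$, and (b) gives $\Xi^*\le4\delta\Lambda$. Otherwise (b) and (c) give
$$\Xi^*\le2\Lambda+(2\delta+2)\Lambda-4\Lambda(1-\delta)=6\delta\Lambda.$$
This proves the claim.

*Conclusion.* Every output neuron has $\|f\|_\infty\le\delta$. On the good event, for any cell $I$,
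$$\langle\boldsymbol g,f\rangle\le\Xi_I(f,L)+\delta\Lambda+4\delta\Lambda\le11\delta\Lambda.$$
Off that event we use $\langle\boldsymbol g,f\rangle\le\delta\|\boldsymbol g\|_1$, which contributes at most $\delta\sqrt m$ in expectation by the Cauchy–Schwarz inequality. Multiplying by $P_L$ and applying (3) completes the proof. ∎

### A.5 Estimation error lower bound

**Proof of Theorem 4.** We average many conjunctions, in the manner of lower bounds for convex aggregation (Tsybakov, 2003). Put
$$k=\lfloor B^{L-1}\rfloor,\qquad q=2\lfloor\tfrac14\log_2(\rho n)\rfloor,\qquad d=kq,\qquad J=\lceil3\sqrt{m/d}\,\rceil .$$
The hypotheses give $d\le m$ and $J\le4\sqrt{m/d}$, and hence $2Jk2^q\le8\sqrt{mk\rho n}\le\rho n/2$.

*The distributions.* The observed part of $\boldsymbol x$ consists of $J$ independent blocks, each uniform on the $d$ patterns (4) and each written twice. A set $O$ of $\lfloor\rho n/2\rfloor$ unobserved coordinates holds a common label $\xi\in\{0,1\}$. All other coordinates are zero. Take $\boldsymbol A=[\boldsymbol I\ \ 0]$, $\boldsymbol h^0=\boldsymbol A^T\boldsymbol y$, and $\boldsymbol b=\beta\mathbf 1$.

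Divide the $d$ patterns into $d/2$ pairs. Let $\psi_{jt}(\boldsymbol y)$ equal $+1$ or $-1$ when block $j$ is the first or second member of pair $t$, and $0$ otherwise. These functions are orthogonal in $L_2$, with $\mathbb E\psi_{jt}^2=2/d$. For $\tau\in\{\pm1\}^{J\times d/2}$, set
$$
\Pr(\xi=1\mid\boldsymbol y)=f_\tau=\frac12+\frac1{4J}\sum_{j,t}\tau_{jt}\psi_{jt}=\frac14+\frac1{2J}\sum_{j=1}^J\chi_j .
$$
Here $\chi_j$ is a binary function of block $j$. By Section A.1, it is a conjunction of $k$ coordinates.

*The regression function is in the class.* The map $t\mapsto(Bt-\mu)_+$ fixes $0$ and $1$, so the first copy of each block can be carried through the layers unchanged. From the second copies, Lemma 1 computes all $\chi_j$ at layer $L-1$. The rows of $\boldsymbol W^1$ have disjoint supports, so $\|\boldsymbol W^1\|_2\le B$.

The last layer reproduces the observed coordinates. For each coordinate in $O$, it gives weight $1/(2J)$ to each $\chi_j$ and weight $\mu+1/4$ to a carried coordinate $(1,\emptyset)$, which always equals $1$. This row has norm $\mu+3/4\le B$ and outputs $f_\tau$.

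*The testing argument.* Changing one sign of $\tau$ changes the law of the training set by a Kullback–Leibler divergence of at most
$$m\cdot\frac2d\cdot\frac{(2J)^{-2}}{3/16}\le\frac12.$$
By Pinsker's inequality, for uniformly random $\tau$, any estimate of $\tau_{jt}$ is wrong with probability at least $1/4$.

Let $\hat f$ be the average of the learner's outputs over $O$. Estimate $\tau_{jt}$ by the sign of $\mathbb E_{\boldsymbol y}[\hat f\psi_{jt}]$. Bessel's inequality gives
$$
\mathbb E\|\hat f-f_\tau\|_{L_2}^2\ge\frac14\cdot\frac{Jd}2\cdot\frac2d\cdot\frac1{16J^2}=\frac1{64J}.
$$
Since the regression function belongs to the class, Jensen's inequality gives $\mathcal E(\hat{\boldsymbol h})\ge\frac{|O|}{4n}\|\hat f-f_\tau\|_{L_2}^2$. For some $\tau$, the expected EE is therefore at least $c\rho\sqrt{d/m}$. Since $d\ge cB^{L-1}\log(\rho n)$, the theorem follows. ∎
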